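\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\topic}[1]{\vspace{2mm}\noindent{\bf #1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\hx}{\widehat{x}}
\newcommand{\dzs}{{\sf D-ZeroSARAH}\xspace}
\newcommand{\nsl}{{\sf N-SLEDGE}\xspace}

\begin{document}

\title{\bf\Large The Price of Local Minibatches in Distributed ZeroSARAH:\\
Tight Lower Bounds and an Optimal Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
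\dzs \citep{zerosarah} minimizes a smooth nonconvex loss held by $n$ clients with $m$ samples each. Every round uses $s$ random clients and $b$ random samples per client. For $s=\sqrt n$ and $b=\sqrt m$, its stated guarantee is $O(\epsilon^{-2})$ rounds without any full gradient. We show that this guarantee is false: with the prescribed parameters, the method diverges in mean square on a one-dimensional quadratic, already for $n=4$ and $m=2500$. We then determine how far it can be improved. Under partial participation and at high accuracy, the best schedule of mixing weights and stepsizes at most $2/L$ needs $\Theta\big((1+\frac1s\sqrt{nm/b})L\Delta/\epsilon^2\big)$ rounds. At the prescribed batch sizes, this is $m^{1/4}$ times the stated number. The lower bound extends to \emph{every} unbiased linear estimator built from the method's aggregated messages, with no loss for nonincreasing stepsizes. Finally, we show that one more gradient evaluation per sample, taken at the point where the client last participated, removes the obstruction. The resulting method needs no full gradient and attains the guarantee originally stated, and its round complexity is optimal for all $s\le\sqrt n$ and all $b$.
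\end{abstract}

\section{Introduction}

Federated training leads to finite sums with two levels,
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\qquad f_i(x):=\frac1m\sum_{j=1}^m f_{ij}(x).
\end{equation}
Here $f_{ij}$ is the $L$-smooth, possibly nonconvex loss of sample $j$ on client $i$. In one round, $s$ clients are drawn at random and each of them draws $b$ of its samples. Both the number of rounds and the number of gradients matter. We write $T:=L\Delta/\epsilon^2$, where $\Delta$ bounds the initial gap and $\epsilon$ is the target gradient norm.

For a sum with one level and $N$ terms, SPIDER \citep{spider} and PAGE \citep{page} use the SARAH estimator \citep{sarah} to reach $O(N+\sqrt N\,T)$ gradients. \citet{peng} proved that this is optimal, even for individually smooth terms. These methods repeatedly compute full gradients, which in \eqref{eq:prob} involves every client. \citet{zerosarah} removed the full gradients by combining SARAH with a SAGA table \citep{saga}. For their distributed method, \dzs, they state that $s=\sqrt n$ and $b=\sqrt m$ give $O(T)$ rounds and $O(\sqrt{m/n}\,T)$ gradients per client, up to an initialization term.

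Later methods that avoid global full gradients include SLEDGE and its federated version FLEDGE \citep{sledge}, and SILAGE \citep{silage}. FLEDGE assumes bounded noise within clients. SILAGE computes local full gradients, and lists \dzs among its baselines. \citet{tyurin-sampling} analyze PAGE under client and data sampling. \citet{dashapp} observe in their upper bounds that partial participation reduces the benefit of local minibatches, and they trace this to the variance of two-stage sampling.

The proof for \dzs treats the $sb$ samples of a round as if they were independent, although they come from only $s$ clients. This leaves three questions. Is the guarantee nevertheless true? If not, can better parameters or a better estimator at the server recover it? Can another method attain it? Our answers are no, no for all unbiased linear estimators, and yes. Table~\ref{tab} summarizes the rates.

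\begin{table}[t]
\centering
\caption{Rounds needed for an $\epsilon$-approximate solution of \eqref{eq:prob} under Assumption~\ref{asp:smooth}, with $s\le n/2$, $T\gg\sqrt{nm}$ and one initial full gradient. Corollary~\ref{cor:fix} removes that full gradient.}
\label{tab}
\vspace{2mm}
\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
\bf Algorithms & \bf General $s,b$ & $s=\sqrt n,\ b=\sqrt m$\\ \hline
\dzs, as stated by \citet{zerosarah} & $O\big((1+\frac{\sqrt{nm}}{sb})T\big)$ & $O(T)$\\ \hline
\dzs, best schedule (Corollary~\ref{cor:rounds}) & $\Theta\big((1+\frac{\sqrt{nm}}{s\sqrt b})T\big)$ & $\Theta(m^{1/4}T)$\\ \hline
Unbiased linear rules, nonincreasing steps (Theorem~\ref{thm:linear}) & $\Omega\big((1+\frac{\sqrt{nm}}{s\sqrt b})T\big)$ & $\Omega(m^{1/4}T)$\\ \hline
\nsl (Theorem~\ref{thm:fix}) & $O\big((1+\frac{\sqrt n}{s}+\frac{\sqrt{nm}}{sb})T\big)$ & $O(T)$\\ \hline
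Any method (Proposition~\ref{prop:minimax}, from \citealp{peng}) & $\Omega\big((\frac{\sqrt n}{s}+\frac{\sqrt{nm}}{sb})T\big)$ & $\Omega(T)$\\ \hline
\end{tabular}
\end{table}

\section{Our Contributions}

We prove the following results.

$\bullet$ \emph{The exact rate of \dzs.} We determine its worst-case rate up to an absolute constant, for all $s$, $b$ and horizons $K$ (Theorem~\ref{thm:rate}). A single quadratic problem of logarithmic dimension is hard for all schedules and all iterates at once. Under partial participation, a local minibatch of size $b$ costs a factor $\sqrt b$ over the optimal number of gradients.

$\bullet$ \emph{A barrier for all unbiased linear estimators.} The server may combine all past aggregated messages with arbitrary real coefficients, and the rate still does not improve for nonincreasing stepsizes (Theorem~\ref{thm:linear}). For other stepsizes, the gain is at most the square root of a logarithm. The proof finds a small change of the sampling law under which all these estimators have exactly the same mean as SARAH without restarts.

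$\bullet$ \emph{Counterexamples to the stated guarantee.} Theorem~2 and Corollaries~3 and~4 of \citet{zerosarah} are false (Corollary~\ref{cor:false}). The failure also occurs with high probability and for the best iterate (Proposition~\ref{prop:stall}). Their results for the centralized method are not affected.

$\bullet$ \emph{An optimal repair.} Nesting two copies of the update of \citet{sledge} gives a method that meets the original guarantee (Theorem~\ref{thm:fix}). Under the similarity assumptions of \citet{silage}, it also improves on the gradient complexity of SILAGE, although it uses more memory.

\vspace{2mm}
Two tools in the lower bounds are classical: the variance formula for two-stage sampling \citep{cochran}, and the Cauchy--Schwarz step behind the Hammersley--Chapman--Robbins bound \citep{chapman}. Lower bounds for methods whose coefficients are fixed in advance appear in \citet{arjevani} for convex finite sums and in \citet{drori} for SGD. We know of no earlier lower bound that separates \dzs from the optimal rate.

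\section{Preliminaries}

\topic{Notation}
Throughout, $n,m\ge2$, and $c,C$ are positive absolute constants. We put $\Delta_0:=f(x^0)-\inf f$ and $G_0':=\frac1{nm}\sum_{i,j}\ns{\nabla f_{ij}(x^0)}$. For an array $u=(u_{ij})$, let $u_i$ be its average over $j$, let $\bar u$ be its overall average, and let $u_B$ be its average over $B\subseteq[n]\times[m]$. Products of arrays are entrywise. The variances between and within clients are
\[
V_1(u):=\frac1n\sum_i\ns{u_i-\bar u},\qquad
V_2(u):=\frac1{nm}\sum_{i,j}\ns{u_{ij}-u_i}.
\]

\begin{definition}
A random point $\hx$ is an $\epsilon$-approximate solution if $\E\ns{\nabla f(\hx)}\le\epsilon^2$.
\end{definition}

\begin{assumption}[Smoothness]\label{asp:smooth}
Every $\nabla f_{ij}$ is $L$-Lipschitz.
\end{assumption}

Let $\mathcal F(L,\Delta)$ be the class of problems \eqref{eq:prob}, in any dimension, that satisfy Assumption~\ref{asp:smooth} and $\Delta_0\le\Delta$. Our method needs only the following condition of \citet{silage}. Assumption~\ref{asp:smooth} implies it with $\delta_1=\delta_2=L$.

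\begin{assumption}[Similarity]\label{asp:sim}
The gradient $\nabla f$ is $L$-Lipschitz. For all $x,x'$, the array $u_{ij}=\nabla f_{ij}(x)-\nabla f_{ij}(x')$ satisfies $V_1(u)\le\delta_1^2\ns{x-x'}$ and $V_2(u)\le\delta_2^2\ns{x-x'}$.
\end{assumption}

\topic{Sampling}
Round $k$ draws a uniform $s$-subset $S^k\subseteq[n]$ and, independently for each $i\in S^k$, a uniform $b$-subset $I_i^k\subseteq[m]$. Its batch is $B^k:=\{(i,j):i\in S^k,\ j\in I^k_i\}$. Different rounds are independent. Define
\[
p:=\frac{sb}{nm},\qquad \tau:=\frac1p,\qquad
\alpha:=\frac{n-s}{s(n-1)},\qquad \beta:=\frac{m-b}{b(m-1)},\qquad
\omega:=\max\Big\{\alpha,\frac\beta s\Big\}\le1 .
\]

\begin{lemma}[\citealp{cochran}]\label{lem:var}
For a fixed array $u$ and a batch $B$, we have $\E u_B=\bar u$ and
\[
\E\ns{u_B-\bar u}=\alpha V_1(u)+\frac\beta sV_2(u)\le\frac{\omega}{nm}\sum_{i,j}\ns{u_{ij}}.
\]
\end{lemma}

The two terms are the variance of $\E[u_B\mid S]$ and the expected variance of $u_B$ given the client set $S$. If $s\le n/2$, then $\frac1{2s}\le\omega\le\frac1s$ for every $b$.

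\section{\dzs Algorithm and Its Lower Bounds}

\subsection{\dzs algorithm}

Algorithm~\ref{alg:dzs} restates Algorithm~3 of \citet{zerosarah} in array notation. We consider their two initializations. The \emph{full start} takes $B^0=[n]\times[m]$. The \emph{zero start} draws $B^0$ like any other batch. The output $\hx^K$ equals $x^k$, $0\le k<K$, with probability proportional to $\eta_k$.

\begin{algorithm}[h]
\caption{\dzs \citep{zerosarah}}\label{alg:dzs}
\begin{algorithmic}[1]
\STATE $y^0_{ij}=\nabla f_{ij}(x^0)$ on $B^0$, and $y^0_{ij}=0$ elsewhere; \quad $v^0=y^0_{B^0}$; \quad $x^1=x^0-\eta_0v^0$
\FOR{$k=1,2,\dots$}
\STATE Write $D^k_{ij}=\nabla f_{ij}(x^k)-\nabla f_{ij}(x^{k-1})$ and $R^k_{ij}=\nabla f_{ij}(x^{k-1})-y^{k-1}_{ij}$
\STATE Draw $B^k$ and aggregate the messages $D^k_{B^k}$ and $R^k_{B^k}$
\STATE $v^k=D^k_{B^k}+(1-\lambda_k)v^{k-1}+\lambda_k\big(R^k_{B^k}+\bar y^{k-1}\big)$
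\STATE $y^k_{ij}=\nabla f_{ij}(x^k)$ on $B^k$, and $y^k_{ij}=y^{k-1}_{ij}$ elsewhere
\STATE $x^{k+1}=x^k-\eta_kv^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The error $e^k:=v^k-\nabla f(x^k)$ satisfies
\begin{equation}\label{eq:err}
e^k=(1-\lambda_k)e^{k-1}+w^k_{B^k}-\bar w^k,\qquad w^k:=D^k+\lambda_kR^k .
\end{equation}
The last step in the proof of Lemma~4 of \citet{zerosarah} bounds such sampling errors with $1/(sb)$ in place of $\omega$. This is valid when $b=1$ or $s=n$. When $s\le n/2$, it is too small by a factor of order $b$.

\subsection{Lower bounds for \dzs}

In this subsection, $n$ and $m$ are multiples of $4$. A \emph{schedule} is a deterministic sequence of stepsizes $\eta_k\in[0,2/L]$, with $\eta_0>0$, and mixing weights $\lambda_k\in[0,1]$. We write $\tau_K:=\min\{\tau,K\}$. All proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:rate}
Fix $s,b,L,\Delta$ and a horizon $K\ge1$.

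(a) There is a quadratic problem in $\mathcal F(L,\Delta)$, of dimension $O(\log(2+\omega\tau))$, with $f$ strongly convex and $G_0'\le L\Delta$, on which \dzs satisfies
\[
\min_{0\le k\le K}\E\ns{\nabla f(x^k)}\ \ge\ c\,\frac{L\Delta}{K}\big(1+\sqrt{\omega\tau_K}\big)
\]
for every schedule and for both starts.

(b) With the full start, there is a constant schedule for which every problem in $\mathcal F(L,\Delta)$ satisfies
\[
\E\ns{\nabla f(\hx^K)}\ \le\ \frac{2L\Delta}{K}\big(1+\sqrt{10\,\omega\tau_K}\big).
\]
\end{theorem}

\begin{corollary}\label{cor:rounds}
Let $T\ge1$. With the full start and the best schedule, the number of rounds that \dzs needs for an $\epsilon$-approximate solution on $\mathcal F(L,\Delta)$ is
\[
\Theta\big(T+\min\{\omega T^2,\ \sqrt{\omega\tau}\,T\}\big).
\]
The lower bound also holds for the zero start. If $s\le n/2$ and $T\ge\sqrt{nm/b}$, this is $\Theta\big((1+\frac1s\sqrt{nm/b})T\big)$ rounds, and the average number of gradients per client is $\Omega(\sqrt{bm/n}\,T)$.
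\end{corollary}

\topic{Remark}
At $s=\sqrt n$ and $b=\sqrt m$, both counts exceed the stated ones by a factor of order $m^{1/4}$. The stated gradient count alone can be recovered by taking $b=1$, but $\sqrt n$ clients per round then need $\Theta(\sqrt m\,T)$ rounds.

\vspace{2mm}
Next, we let the server replace the estimator altogether.

\begin{definition}\label{def:linear}
An \emph{unbiased linear rule} is Algorithm~\ref{alg:dzs} with the full start and with Line~5 replaced by
\[
v^k=\nabla f(x^0)+\sum_{l=1}^k\big(P_{kl}D^l_{B^l}+Q_{kl}R^l_{B^l}\big).
\]
The coefficients are arbitrary deterministic real numbers subject to
\begin{equation}\label{eq:unbiased}
P_{kt}+\sum_{l=t+1}^k(1-p)^{l-t}Q_{kl}=1\qquad(1\le t\le k).
\end{equation}
\end{definition}

Along a fixed sequence of points, $\E R^l_{B^l}=\sum_{t<l}(1-p)^{l-t}\bar D^t$. Hence \eqref{eq:unbiased} says exactly that $\E v^k=\nabla f(x^k)$ along every fixed sequence. Conditional unbiasedness is not required. Since $\bar y^k=\bar y^{k-1}+p(D^k_{B^k}+R^k_{B^k})$, the class contains SAGA, SARAH without restarts, and \dzs with any real $\lambda_k$.

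\begin{theorem}\label{thm:linear}
Fix an unbiased linear rule, the stepsizes of a schedule, and $K\ge1$. Put $\Lambda=1$ if the stepsizes are nonincreasing, and $\Lambda=1+\ln(K/\tau_K)$ otherwise. Then some one-dimensional quadratic problem in $\mathcal F(L,\Delta)$ satisfies
\[
\E|f'(\hx^K)|^2\ \ge\ c\,\frac{L\Delta}{K}\Big(1+\sqrt{\omega\tau_K/\Lambda}\Big).
\]
\end{theorem}

\topic{Remark}
In the hard problems, concave and convex components nearly cancel. Suppose that the concave ones are oversampled by a factor $1+\sqrt{\omega/\tau}$ for $\tau$ rounds. This changes the sampling law by only $O(1)$ in $\chi^2$-divergence. The table is refreshed too slowly to correct the imbalance, so the estimator sees a negative curvature of order $L\sqrt{\omega/\tau}$. Stepsizes much larger than $1/(L\sqrt{\omega\tau})$ then cause exponential growth.

\vspace{2mm}
For a constant stepsize, the same argument gives an explicit threshold.

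\begin{theorem}\label{thm:div}
Suppose that $\omega>0$ and $\eta_k\equiv\eta$ with $p+\sqrt{2p/\omega}\le\eta L\le1$. There is a one-dimensional quadratic problem satisfying Assumption~\ref{asp:smooth}, with $f$ strongly convex, on which $\E|f'(x^k)|^2$ grows exponentially in $k$ under \dzs. This holds for both starts and all deterministic $\lambda_k\in[0,1]$.
\end{theorem}

The \emph{prescribed parameters} of \citet[Corollaries~3 and~4]{zerosarah} are $s=\sqrt n$, $b=\sqrt m$, $\lambda_k=p/2$ and $\eta_k=\frac1{(1+\sqrt8)L}$.

\begin{corollary}\label{cor:false}
Let $n\ge4$ and $m\ge2500$ be even squares. Then the prescribed parameters satisfy the hypothesis of Theorem~\ref{thm:div}. Consequently, Theorem~2 and Corollaries~3 and~4 of \citet{zerosarah} are false.
\end{corollary}

Growth of a second moment can be caused by rare runs. The next result shows that typical runs fail too.

\begin{proposition}\label{prop:stall}
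Fix an even square $n$ and any horizon $K$. For every sufficiently large even square $m$, some one-dimensional quadratic problem in $\mathcal F(L,\Delta)$ has the following property. With the prescribed parameters and either start, \dzs satisfies $\min_{k\le K}|f'(x^k)|^2\ge cL\Delta/n$ with probability at least $0.9$.
\end{proposition}

\section{\nsl Algorithm and Its Convergence Results}

\subsection{\nsl algorithm}

\dzs removes the error of client sampling only as fast as its table is refreshed, which takes about $nm/(sb)$ rounds. A client, however, returns about every $n/s$ rounds. Algorithm~\ref{alg:fix} uses this shorter time. Client $i$ remembers the point $z_i$ of its last participation. When it returns, it moves its whole table from $z_i$ to the current point, using one minibatch. The server does the same for a table with one entry per client.

Both tables follow the SLEDGE update of \citet{sledge}: overwrite the sampled entries, and shift the others by the estimated change. FLEDGE already uses this update at the server. The added ingredient is the second copy, run on each client's own clock. We use a dummy point $\bot$ with $\nabla f_{ij}(\bot):=0$.

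\begin{algorithm}[h]
\caption{Nested SLEDGE (\nsl)}\label{alg:fix}
\begin{algorithmic}[1]
\STATE $x^{-1}=\bot$; \quad $z_i=\bot$, $g_i=0$ and $y_{ij}=0$ for all $i,j$
\FOR{$k=0,1,2,\dots$}
\STATE Draw $B^k$
\FOR{each client $i\in S^k$}
\STATE $c_i=\frac1b\sum_{j\in I_i^k}\big(\nabla f_{ij}(x^k)-\nabla f_{ij}(z_i)\big)$
\STATE $y_{ij}\leftarrow\nabla f_{ij}(x^k)$ for $j\in I_i^k$; \quad $y_{ij}\leftarrow y_{ij}+c_i$ for $j\notin I_i^k$; \quad $z_i\leftarrow x^k$
\STATE Send $y_i=\frac1m\sum_jy_{ij}$ and $\frac1b\sum_{j\in I^k_i}D^k_{ij}$, where $D^k_{ij}=\nabla f_{ij}(x^k)-\nabla f_{ij}(x^{k-1})$
\ENDFOR
\STATE $g_i\leftarrow y_i$ for $i\in S^k$; \quad $g_i\leftarrow g_i+D^k_{B^k}$ for $i\notin S^k$
\STATE $v^k=\frac1n\sum_ig_i$; \quad $x^{k+1}=x^k-\eta v^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A sampled client computes $3b$ gradients and sends two vectors. As before, the full start uses all data in round $0$.

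\subsection{Convergence results for \nsl}

Define
\[
\Gamma_1:=\sqrt{\frac{\alpha n}{s}}\le\frac{\sqrt n}{s},\qquad
\Gamma_2:=\sqrt{\frac{\beta\tau}{s}}\le\frac{\sqrt{nm}}{sb}.
\]
For comparison, the factor in Theorem~\ref{thm:rate} is $\sqrt{\omega\tau}=\max\{\sqrt{m/b}\,\Gamma_1,\ \Gamma_2\}$. The proofs for this subsection are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:fix}
Suppose that Assumption~\ref{asp:sim} holds, and let $1/\eta=L+51(\Gamma_1\delta_1+\Gamma_2\delta_2)$. Then \nsl satisfies, for all $K\ge1$,
\[
\E\ns{\nabla f(\hx^K)}\le\frac{2\Delta_0}{\eta K}+\frac{51^2(\Gamma_1^2+\Gamma_2^2)\,G_0'}{K}.
\]
With the full start, the second term is absent.
\end{theorem}

\begin{corollary}\label{cor:fix}
Suppose that Assumption~\ref{asp:smooth} holds, $s=\sqrt n$ and $b=\sqrt m$. Without any full gradient, global or local, \nsl finds an $\epsilon$-approximate solution in $K=O\big(1+(L\Delta_0+G_0')/\epsilon^2\big)$ rounds. Each client computes $3\sqrt{m/n}\,K$ gradients in expectation.
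\end{corollary}

\begin{corollary}\label{cor:sim}
Suppose that Assumption~\ref{asp:sim} holds. With the full start, $b=1$ and the better of $s\in\{1,n\}$, \nsl finds an $\epsilon$-approximate solution with a total number of gradients
\[
O\Big(nm+\big(L+\min\{\sqrt n\,\delta_1,\ nL\}+\sqrt{nm}\,\delta_2\big)\frac{\Delta_0}{\epsilon^2}\Big).
\]
\end{corollary}

\topic{Remark}
For SILAGE, the coefficient of $\Delta_0/\epsilon^2$ is $nL+\sqrt{nm}\,\delta_2$ when $m\ge n$, and $mL+m\sqrt{n-m}\,\delta_1+\sqrt{nm}\,\delta_2$ when $n>m$. Corollary~\ref{cor:sim} is never worse, and it is polynomially better when $\delta_1$ and $\delta_2$ are small. SILAGE stores only $O(n)$ vectors, whereas \nsl, like \dzs, stores $O(nm)$.

\vspace{2mm}
The following is a direct consequence of the lower bound of \citet{peng}.

\begin{proposition}\label{prop:minimax}
Let $n\ge C$ and $T\ge C\sqrt{nm}$. Consider any randomized method that computes at most one full gradient and then, in each round, lets each of $s$ clients evaluate $b$ samples at $O(1)$ points. It needs $\Omega\big((\frac{\sqrt n}s+\frac{\sqrt{nm}}{sb})T\big)$ rounds to guarantee an $\epsilon$-approximate solution on $\mathcal F(L,\Delta)$.
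\end{proposition}

\topic{Remark}
In this regime, Theorem~\ref{thm:fix} with the full start is therefore optimal for all $s\le\sqrt n$ and all $b$. For $s=1$ and $b=m\ge n$, Theorem~2 of \citet{zerosarah} promises $O(T)$ rounds, which no such method achieves. So their corollaries can be recovered by another algorithm, but their general theorem cannot.

\section{Conclusion}

Under partial participation, \dzs pays a factor $\sqrt b$ for its local minibatches. Tuning does not avoid this factor, and neither does an unbiased linear recombination of its messages, up to the logarithm in Theorem~\ref{thm:linear}. Letting each client track its own gradient between participations does avoid it.

Theorems~\ref{thm:rate} and~\ref{thm:linear} use the mean-square criterion of \citet{zerosarah}, batch sizes that are fixed after round $0$, and deterministic stepsizes at most $2/L$. They do not cover adaptive stepsizes or nonlinear estimators. We also do not know whether the logarithm in Theorem~\ref{thm:linear} is needed for general stepsizes.

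\appendix

\section{Missing Proofs for \dzs}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:rate}(b)}

Both upper bounds use the following consequence of the descent inequality of \citet{page}. Write $\mathcal S:=\sum_{k=1}^{K-1}\E\ns{x^k-x^{k-1}}$.

\begin{lemma}\label{lem:descent}
Let $\nabla f$ be $L$-Lipschitz, $x^{k+1}=x^k-\eta v^k$ and $e^k=v^k-\nabla f(x^k)$. If $\sum_{k<K}\E\ns{e^k}\le E_0+\mathcal L^2\mathcal S$ and $\eta\le1/(L+\mathcal L)$, then
$\E\ns{\nabla f(\hx^K)}\le\frac{2\Delta_0}{\eta K}+\frac{E_0}K$.
\end{lemma}

\begin{proof}
Smoothness gives
\[
f(x^{k+1})\le f(x^k)-\tfrac\eta2\ns{\nabla f(x^k)}-\big(\tfrac1{2\eta}-\tfrac L2\big)\ns{x^{k+1}-x^k}+\tfrac\eta2\ns{e^k}.
\]
Sum over $k<K$, take expectations, and use $1/\eta-L\ge\eta\mathcal L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
We follow the argument of \citet{zerosarah} with the correct variance. Let $Y_k:=\frac1{nm}\sum_{i,j}\E\ns{R^k_{ij}}$. The full start gives $e^0=0$ and $Y_1=0$. We have
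\begin{equation}\label{eq:res}
R^{k+1}_{ij}=\one\{(i,j)\notin B^k\}\,(R^k_{ij}+D^k_{ij}).
\end{equation}
For constant $\lambda$, Young's inequality, \eqref{eq:err} and Lemma~\ref{lem:var} give
\begin{align*}
Y_{k+1}&\le(1-\tfrac p2)Y_k+\tfrac{2L^2}p\,\E\ns{x^k-x^{k-1}},\\
\E\ns{e^k}&\le(1-\lambda)\E\ns{e^{k-1}}+2\omega L^2\,\E\ns{x^k-x^{k-1}}+2\omega\lambda^2Y_k .
\end{align*}
If $K\ge\tau$, take $\lambda=p$. Then $\sum_{k<K}Y_k\le4\tau^2L^2\mathcal S$, and so $\sum_{k<K}\E\ns{e^k}\le10\omega\tau L^2\mathcal S$. If $K<\tau$, take $\lambda=0$, which gives $\sum_{k<K}\E\ns{e^k}\le2\omega KL^2\mathcal S$. Apply Lemma~\ref{lem:descent} with $\mathcal L=L\sqrt{10\omega\tau_K}$ and $\eta=1/(L+\mathcal L)$.
\end{proof}

\subsection{Hard problems and tilted sampling}

For the rest of this appendix we take $L=1$, by replacing $(f,\eta_k)$ with $(f/L,L\eta_k)$. The hard problems are built from
\begin{equation}\label{eq:hard}
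f_{ij}(x)=\tfrac12h_{ij}x^2-gx,\qquad x^0=0,\qquad |h_{ij}|\le1,\qquad A:=\bar h>0 .
\end{equation}
Here $f'(x)=Ax-g$, $\Delta_0=g^2/(2A)$ and $G_0'=g^2$. All component gradients agree at $x^0$, so $e^0=0$ for both starts. The iterates are proportional to $g$, and we set $g=1$ in Lemmas~\ref{lem:bias}--\ref{lem:exact}.

Split $[n]\times[m]$ into four equal groups. Use the client index to do so if $\omega=\alpha$, and the sample index otherwise. Let $\zeta$ be an array that is constant on each group, with $\bar\zeta=0$ and $|\zeta_{ij}|\le1$. Our main choice, listed by groups, is
\begin{equation}\label{eq:groups}
h=\big(-1,\ 0,\ \tfrac12+2A,\ \tfrac12+2A\big),\qquad \zeta=(1,-1,0,0),\qquad 0<A\le\tfrac14 .
\end{equation}

Given \emph{tilts} $\kappa_1,\dots,\kappa_K\in[0,1]$, define
\[
\Theta:=\prod_{k=1}^K\Big(1+\frac{\kappa_k}{\omega}\zeta_{B^k}\Big),\qquad \tE X:=\E[\Theta X].
\]
If $\omega=0$, we only use zero tilts and $\Theta=1$. The weight $\Theta$ may be negative. This causes no difficulty, because we apply $\tE$ only to identities.

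\begin{lemma}\label{lem:tilt}
We have $\tE1=1$. If $X$ is determined by the rounds before $k$, then
\begin{equation}\label{eq:incl}
\tE\big[\one\{(i,j)\in B^k\}X\big]=p(1+\kappa_k\zeta_{ij})\,\tE X .
\end{equation}
Moreover, if $\omega>0$, every real random variable $X$ satisfies
\begin{equation}\label{eq:cs}
\E X^2\ge(\tE X)^2\prod_{k=1}^K\big(1+\kappa_k^2/\omega\big)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Polarize the identity in Lemma~\ref{lem:var}. By the choice of the groups, $\E[u_B\zeta_B]=\omega\,\overline{u\zeta}$ for every real array $u$. Taking for $u$ the indicator of one entry gives $\E[\one\{(i,j)\in B\}\zeta_B]=p\omega\zeta_{ij}$. Taking $u=\zeta$ gives $\E\zeta_B^2\le\omega$. The factors of $\Theta$ are independent and have mean one, which proves $\tE1=1$ and \eqref{eq:incl}. Inequality \eqref{eq:cs} is Cauchy--Schwarz.
\end{proof}

Write $X_k:=\tE x^k$ and $U_k:=X_k-X_{k-1}$. The next lemma shows that the tilt pushes the mean of \dzs further in the direction of its recent motion, whatever the mixing weights are.

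\begin{lemma}\label{lem:bias}
Run \dzs on \eqref{eq:hard} with any schedule and either start. Assume that $p\le\frac12$ and that $\zeta_{ij}h_{ij}\le0$ for all $i,j$. Let $\kappa_k=\kappa$ for $a<k\le a'$, and $\kappa_k=0$ otherwise. Put
\[
\gamma:=-\overline{\zeta h},\qquad q:=1-p(1+\kappa),\qquad H_k:=\sum_{l=a+1}^kq^{k-l}U_l .
\]
Then $U_{k+1}=\eta_k(1-AX_k)$ for $k\le a$, and
\begin{align}
U_{k+1}&\ge\eta_k(\kappa\gamma H_k+1-\kappa-AX_k)&&\text{if } a\le k\le a' \text{ and } U_1,\dots,U_k\ge0,\label{eq:in}\\
U_{k+1}&\ge-\eta_kAX_k&&\text{if } k\ge a' \text{ and } U_1,\dots,U_{a'}\ge0.\label{eq:after}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi_k:=-\tE e^k$, so that $U_{k+1}=\eta_k(1-AX_k+\phi_k)$. By \eqref{eq:err} and \eqref{eq:incl},
\begin{equation}\label{eq:phi}
\phi_k=(1-\lambda_k)\phi_{k-1}-\kappa_k\,\overline{\zeta\,\tE w^k}.
\end{equation}
In particular, $\phi_k=0$ for $k\le a$.

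Let $z_{ij}^{k-1}$ be the point at which entry $(i,j)$ was last written before round $k$. If it has never been written, set $z^{k-1}_{ij}=0$, and let $\chi^{k-1}_{ij}$ indicate this event. Then $y^{k-1}_{ij}=h_{ij}z^{k-1}_{ij}-1+\chi^{k-1}_{ij}$, so
\[
w^k_{ij}=h_{ij}\big[(1-\lambda_k)(x^k-x^{k-1})+\lambda_k(x^k-z_{ij}^{k-1})\big]-\lambda_k\chi_{ij}^{k-1}.
\]
Put $\ell^k_{ij}:=\tE[x^k-z^{k-1}_{ij}]$ and $q^k_{ij}:=1-p(1+\kappa_k\zeta_{ij})\in[q,1]$. By \eqref{eq:incl},
\[
\ell^1_{ij}=U_1,\qquad \ell^{k+1}_{ij}=U_{k+1}+q^k_{ij}\ell^k_{ij},\qquad \tE\chi^k_{ij}=q^k_{ij}\,\tE\chi^{k-1}_{ij}.
\]
Thus $\tE\chi_{ij}^k\in[0,1]$. Also, $\ell^k_{ij}\ge H_k$ whenever $U_1,\dots,U_k\ge0$. In that case, for $a<k\le a'$, equation \eqref{eq:phi} and the sign condition on $\zeta h$ give
\[
\phi_k\ge(1-\lambda_k)(\phi_{k-1}+\kappa\gamma U_k)+\lambda_k(\kappa\gamma H_k-\kappa).
\]
Since $H_{k-1}+U_k\ge H_k$, induction yields $\phi_k\ge\kappa\gamma H_k-\kappa$. This proves \eqref{eq:in}. For $k>a'$ we have $\phi_k=(1-\lambda_k)\phi_{k-1}$, so $\phi_k\ge-\kappa\ge-1$ for all $k\ge a'$. This proves \eqref{eq:after}.
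\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rate}(a) and Corollary~\ref{cor:rounds}}

From now on, $J:=K/\tau_K\ge1$. We repeatedly use $1+t\ge e^{t/2}$ and $\prod_l(1-t_l)\ge1-\sum_lt_l$, valid for $t,t_l\in[0,1]$.

\begin{lemma}\label{lem:amp}
There is an absolute constant $\mu_0\ge8$ with the following property. Let $k\le K$, $\Sigma:=\sum_{l<k}\eta_l$ and $\mu:=\Sigma\sqrt{\omega\tau_K}/K$. If $\mu\ge\mu_0$ and $\frac18\le A\Sigma\le\frac14$, then \dzs on \eqref{eq:hard}--\eqref{eq:groups} satisfies $\E|f'(x^k)|^2\ge\mu^2$.
\end{lemma}

\begin{proof}
\emph{Choice of the tilt.}
Since $\Sigma\le2K$ and $\omega\le1$, we have $\tau_K\ge\mu^2/4\ge16$. Put
\[
\kappa:=\sqrt{\omega/\tau_K}\le\tfrac14,\qquad \Lambda:=1+\ln J\le J,\qquad N:=\lfloor\tau_K\Lambda/3\rfloor\in[\tau_K\Lambda/6,\,K].
\]
Then $\kappa\Sigma=\mu J$, and therefore
\begin{equation}\label{eq:ratio}
\frac1{8\mu J}\le\frac A\kappa\le\frac1{4\mu J}.
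\end{equation}
Split $\{0,\dots,k-1\}$ into at most $2K/N$ intervals of length at most $N$. One of them, say $\{a,\dots,a'-1\}$, has total stepsize $M\ge\Sigma N/(2K)$. Thus $\kappa M\ge\mu\Lambda/12$. Apply Lemma~\ref{lem:bias} with these $a,a',\kappa$. Here $\gamma=\frac14$ and $q\ge1-2p\ge e^{-3p}$, so $q^N\ge e^{-\Lambda}=1/(eJ)$.

\emph{Growth of the tilted mean.}
Up to time $a$, the sequence $X_l$ follows gradient descent. Hence $U_1,\dots,U_a\ge0$ and $0\le AX_a\le\frac14$. Let $a\le l<a'$, and suppose that $U_1,\dots,U_l\ge0$. By \eqref{eq:ratio},
\[
A(X_l-X_a)\le Aq^{-N}H_l\le\tfrac\kappa8H_l .
\]
So \eqref{eq:in} gives $U_{l+1}\ge\eta_l\psi_l\ge0$, where $\psi_l:=\frac\kappa8H_l+\frac12$. By induction, this holds for all $a\le l<a'$. Since $H_{l+1}=qH_l+U_{l+1}$,
\[
\psi_{l+1}\ge q\big(1+\tfrac{\kappa\eta_l}8\big)\psi_l\ge q\,e^{\kappa\eta_l/16}\psi_l .
\]
It follows that $\psi_{a'}\ge\frac12e^{(\mu/192-1)\Lambda}$, and therefore
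\[
X_{a'}\ge H_{a'}\ge\tfrac4\kappa\big(e^{(\mu/192-1)\Lambda}-1\big).
\]
By \eqref{eq:after}, $X_k\ge\frac34X_{a'}$. Using \eqref{eq:ratio}, $J\le e^\Lambda$ and $\Lambda\ge1$, we obtain for large $\mu_0$
\[
\tE f'(x^k)=AX_k-1\ge\frac{3}{8\mu J}\big(e^{(\mu/192-1)\Lambda}-1\big)-1\ge e^{\mu\Lambda/200}.
\]

\emph{Removal of the tilt.}
We have $\sum_l\kappa_l^2/\omega\le N/\tau_K\le\Lambda/3$. By \eqref{eq:cs}, $\E|f'(x^k)|^2\ge e^{(\mu/100-1/3)\Lambda}$. This is at least $\mu^2$ for large $\mu_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Let $\Sigma_0:=\min\{2K,\ \mu_0K/\sqrt{\omega\tau_K}\}\ge1$. We use one coordinate for each $t=0,\dots,\lceil\log_2(2K/\Sigma_0)\rceil$. On coordinate $t$, place the problem \eqref{eq:hard}--\eqref{eq:groups} with
\[
A_t:=\frac{2^{-t}}{4\Sigma_0},\qquad g_t^2:=2^{-t}A_t\Delta .
\]
The sum over the coordinates has $1$-smooth components and the stated dimension. Its gap is $\sum_t2^{-t-1}\Delta\le\Delta$, and $G_0'=\sum_tg_t^2\le\Delta$. The algorithm acts on each coordinate separately.

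Fix a schedule and $k\le K$, and let $\Sigma:=\sum_{l<k}\eta_l\le2K$. First suppose that $\Sigma\le\Sigma_0$. By \eqref{eq:err}, $\E e^l=0$ for all $l$, so $\E x^l$ follows gradient descent. Coordinate $0$ of $\E\nabla f(x^k)$ then has absolute value at least $\frac34g_0$.

Otherwise $\Sigma_0<2K$, and $2^{t-1}\Sigma_0<\Sigma\le2^t\Sigma_0$ for some coordinate $t\ge1$. Lemma~\ref{lem:amp} applies to it with $\mu=\mu_0\Sigma/\Sigma_0\ge2^t$. So this coordinate contributes at least $4^tg_t^2=g_0^2$.

In both cases, $\E\ns{\nabla f(x^k)}\ge\frac9{16}g_0^2\ge\Delta/(8\Sigma_0)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
By Theorem~\ref{thm:rate}, the required $K$ is determined up to constants by
\[
\frac1K+\min\Big\{\frac{\sqrt{\omega\tau}}K,\sqrt{\frac\omega K}\Big\}\le\frac1T .
\]
This gives the first formula. For $s\le n/2$ we have $\omega=\Theta(1/s)$, and hence $\sqrt{\omega\tau}=\Theta(\frac1s\sqrt{nm/b})$ and $\sqrt{\tau/\omega}=\Theta(\sqrt{nm/b})$. Each round costs $\Theta(sb/n)$ gradients per client on average.
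\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

A general rule has coefficients of arbitrary size and sign, so Lemma~\ref{lem:bias} does not apply. Instead, we choose a tilt under which the coefficients cancel exactly.

\begin{lemma}\label{lem:exact}
Let $k\le K$ and $\theta\in[0,\frac12]$. For $1\le l\le k$, put
\[
\theta_l:=\theta(1-p)^{k-l},\qquad \kappa_l:=\frac{\theta_l}{1-\theta_l},
\]
and let all later tilts be zero. On \eqref{eq:hard}--\eqref{eq:groups}, every unbiased linear rule satisfies
\[
-\tE v^l=Z_l:=\prod_{t=1}^l\Big(1+\eta_{t-1}\big(\tfrac{\kappa_t}4-A\big)\Big)\qquad(0\le l\le k).
\]
\end{lemma}

\begin{proof}
Let $p^l_{ij}:=p(1+\kappa_l\zeta_{ij})$. We claim that, outside the second group,
\begin{equation}\label{eq:logistic}
p_{ij}^{l+1}(1-p_{ij}^l)=(1-p)\,p_{ij}^l\qquad(1\le l<k).
\end{equation}
On the last two groups $p^l_{ij}=p$, so this is clear. On the first group $p^l_{ij}=p/(1-\theta_l)$, and \eqref{eq:logistic} follows from $1-p-\theta_l=(1-p)(1-\theta_{l+1})$. On the second group $h_{ij}=0$, so $D^l_{ij}=R^l_{ij}=0$ for all $l$.

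By \eqref{eq:incl} and \eqref{eq:res},
\[
\tE R^{l+1}_{B^{l+1}}=\frac1{sb}\sum_{i,j}p_{ij}^{l+1}(1-p_{ij}^l)\,\tE\big[R^l_{ij}+D^l_{ij}\big]
=(1-p)\,\tE\big[R^l_{B^l}+D^l_{B^l}\big].
\]
Since $R^1=0$, we get $\tE R^l_{B^l}=\sum_{t<l}(1-p)^{l-t}\,\tE D^t_{B^t}$. Now \eqref{eq:unbiased} gives
\[
\tE v^l=-1+\sum_{t=1}^l\tE D^t_{B^t}.
\]
Finally, $\tE D^t_{B^t}=(A-\kappa_t/4)U_t$ by \eqref{eq:incl}, and $U_t=-\eta_{t-1}\tE v^{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\Sigma:=\sum_{l<K}\eta_l$ and $\mu:=\Sigma\sqrt{\omega\tau_K/\Lambda}\,/K$. Let $\mu_1$ be a large absolute constant. We use \eqref{eq:hard}--\eqref{eq:groups} with $g^2=2A\Delta$.

\emph{Case $\mu\le\mu_1$.}
Take $A=1/(4\max\{\Sigma,1\})$. Lemma~\ref{lem:exact} with $\theta=0$ shows that $\E x^k$ follows gradient descent. So, for all $k<K$,
\[
\E|f'(x^k)|^2\ge\tfrac9{16}g^2\ge\frac{\Delta}{4\max\{\Sigma,1\}}.
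\]
This suffices, because $\max\{\Sigma,1\}\le\min\{2K,\ \mu_1K/\sqrt{\omega\tau_K/\Lambda}\}$.

\emph{Case $\mu>\mu_1$.}
Now $\sqrt{\omega\tau_K/\Lambda}\ge\mu/2\ge1$. It is therefore enough to find $A$ with
\begin{equation}\label{eq:goal}
\sum_{k<K}\eta_k\,\E|f'(x^k)|^2\ge\mu\Delta .
\end{equation}
Put $\theta:=\sqrt{\Lambda\omega/\tau_K}$. Then $\theta\le2\omega/\mu\le\frac12$, $\tau_K\ge2$ and $\theta\Sigma=\mu\Lambda J$.

Split $\{0,\dots,K-1\}$ into at most $4J$ consecutive intervals of length $\lfloor\tau_K\rfloor$, the last possibly shorter. Let $\{a,\dots,a'-1\}$ be the first one with the largest total stepsize, and call that total $M$. Then $M\ge\Sigma/(4J)$, so
\[
\nu:=\theta M/\Lambda\ge\mu/4\qquad\text{and}\qquad M\ge8 .
\]
The sum $\Sigma':=\sum_{l<a'}\eta_l$ lies in $[M,4e^\Lambda M]$. Indeed, for nonincreasing stepsizes $a=0$, and otherwise $\Sigma'\le4JM$ with $J\le e^\Lambda$. Take $A:=1/(4\Sigma')$, and put $\varkappa:=\theta/32$. Then
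\[
\frac{2}{\nu\Lambda e^\Lambda}\le\frac A\varkappa\le\frac8{\nu\Lambda}\le1,\qquad g^2\ge\frac{\Delta}{8e^\Lambda M}.
\]

Call $k\in\{a,\dots,a'-1\}$ \emph{late} if $\sum_{l=a}^{k-1}\eta_l\ge M/2$. The late indices have total stepsize at least $M/2-2\ge M/4$. Fix a late $k$, and apply Lemma~\ref{lem:exact} with this $k$ and $\theta$, temporarily with $g=1$. Since $A\Sigma'=\frac14$, we have $Z_l\ge\frac34$ for all $l\le k$. For $a<l\le k$, we have $\kappa_l\ge\theta(1-p)^{1/p}\ge\theta/4$, and hence $\kappa_l/4-A\ge\varkappa$. A telescoping sum gives
\[
X_k=\sum_{l<k}\eta_lZ_l\ge\frac34\sum_{l=a}^{k-1}\eta_l\prod_{t=a}^{l-1}(1+\varkappa\eta_t)
=\frac3{4\varkappa}\Big(\prod_{l=a}^{k-1}(1+\varkappa\eta_l)-1\Big)
\ge\frac{3}{4\varkappa}\big(e^{\nu\Lambda/128}-1\big).
\]
For large $\mu_1$, this implies $AX_k-1\ge e^{\nu\Lambda/200}$. The cost of the tilt is
\[
\sum_l\frac{\kappa_l^2}\omega\le\frac{4\theta^2}\omega\sum_{l=1}^k(1-p)^{2(k-l)}\le\frac{4\theta^2\tau_K}{\omega}=4\Lambda .
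\]
Restoring $g$ and using \eqref{eq:cs}, every late $k$ satisfies $\E|f'(x^k)|^2\ge g^2e^{(\nu/100-4)\Lambda}$. The left side of \eqref{eq:goal} is therefore at least
\[
\frac M4\,g^2e^{(\nu/100-4)\Lambda}\ge\frac\Delta{32}\,e^{(\nu/100-5)\Lambda}\ge4\nu\Delta\ge\mu\Delta ,
\]
again for large $\mu_1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:div}, Corollary~\ref{cor:false} and Proposition~\ref{prop:stall}}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
The hypothesis implies $p\le\frac12$. Use \eqref{eq:hard} with $g=1$, $\zeta=(1,1,-1,-1)$ and $h=A-(1-A)\zeta$, where $A\le\frac12$. Then $\zeta h\le0$ and $\gamma=1-A$. Apply Lemma~\ref{lem:bias} with $a=0$, an arbitrary $a'=K$, and
\[
\kappa:=\frac{\omega(\eta-p)}{1-p}\in(0,1].
\]
Let $r_0:=q+\eta\kappa=1-p+\kappa(\eta-p)$. Direct substitution gives
\[
\frac{r_0^2}{1+\kappa^2/\omega}=(1-p)^2+\omega(\eta-p)^2\ge1+p^2 .
\]
So we can fix $r\in(1,r_0)$ with $r^2>1+\kappa^2/\omega$. Then fix $A>0$ so small that
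\[
\eta\Big(\kappa(1-A)-\frac{Ar}{r-1}\Big)\ge r-q .
\]
These choices do not depend on $K$ or on the weights $\lambda_k$.

We have $H_1=U_1=\eta$. Suppose that $U_1,\dots,U_k\ge0$ and that $H_{l+1}\ge rH_l$ for all $l<k$. Then $X_k\le\sum_{l\le k}H_l\le\frac r{r-1}H_k$. By \eqref{eq:in}, $U_{k+1}\ge(r-q)H_k\ge0$, and so $H_{k+1}\ge rH_k$. Induction gives $X_K\ge H_K\ge\eta r^{K-1}$. By \eqref{eq:cs},
\[
\E|x^K|^2\ge\frac{\eta^2}{r^2}\Big(\frac{r^2}{1+\kappa^2/\omega}\Big)^K .
\]
The theorem follows, since $|f'(x)|^2\ge\frac12A^2x^2-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
Here $p=1/\sqrt{nm}\le0.01$ and $\omega\ge\alpha=1/(\sqrt n+1)$. Thus $2p/\omega\le3/\sqrt m\le0.06$, and
\[
p+\sqrt{2p/\omega}<0.255<\frac1{1+\sqrt8}.
\]
On the problem of Theorem~\ref{thm:div}, $\E|f'(\hx^K)|^2\to\infty$ as $K\to\infty$. The three cited statements assert that it is $O(1/K)$.
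\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Use \eqref{eq:hard} with $g=1$, with $h_{ij}=A+\frac12$ on half of the clients, and with $h_{ij}=A-\frac12$ on the others. First replace every $\lambda_k$, $k\ge1$, by zero. Then $v^k=(1+t_k)v^{k-1}$, where $t_k:=-\eta h_{B^k}$ depends only on $S^k$. The $t_k$ are independent, with $|t_k|\le1$, $\E t_k\le0$ and $\E t_k^2\ge\eta^2\alpha/4$. Since $\sqrt{1+t}\le1+\frac t2-\frac{t^2}{12}$ on $[-1,1]$,
\[
\E\Big(\sum_{k\ge0}|v^k|\Big)^{1/2}\le\sum_{k\ge0}\Big(1-\frac{\eta^2\alpha}{48}\Big)^k=\frac{48(\sqrt n+1)}{\eta^2}.
\]
By Markov's inequality, $\sup_k|x^k|\le Cn$ with probability at least $0.9$, where $C\ge1$ does not depend on $A$. Take $A=1/(4Cn)$. On this event, $|f'(x^k)|\ge\frac34$ for all $k$.

Now restore $\lambda_k=\lambda=1/(2\sqrt{nm})$ and use the same batches. Up to round $K$, all iterates, estimators and table entries are bounded by a constant that depends only on $K$. The update of $v^k$ gains the term $\lambda(R^k_{B^k}+\bar y^{k-1}-v^{k-1})$. By induction, the two runs differ by at most $C_K\lambda$, where $C_K$ does not depend on $m$. For large $m$, the same event therefore gives $|f'(x^k)|\ge\frac12$ for all $k\le K$. Rescaling to $g^2=2A\Delta$ completes the proof.
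\end{proof}

\section{Missing Proofs for \nsl}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:fix}}

We first analyze one table update. The same lemma will serve for the server and for the clients.

\begin{lemma}\label{lem:table}
Fix vectors $\varepsilon_1,\dots,\varepsilon_N$ and $u_1,\dots,u_N$, and let $V:=\frac1N\sum_j\ns{u_j-\bar u}$. Let $I$ be a uniform subset of $[N]$ of size $\rho N\ge1$, and put $\nu:=\frac{N-|I|}{|I|(N-1)}\le1$. Let $\xi$ be a random vector with $\E[\xi\mid I]=0$. Define
\[
\varepsilon_j^+:=\one\{j\notin I\}(\varepsilon_j+u_I+\xi-u_j),\qquad
\Phi(\varepsilon):=\ns{\bar\varepsilon}+\frac{8\nu\rho}N\sum_j\ns{\varepsilon_j}.
\]
Then $\E\bar\varepsilon^+=(1-\rho)\bar\varepsilon$, and
\[
\E\Phi(\varepsilon^+)\le(1-\tfrac\rho4)\Phi(\varepsilon)+50\nu V+25\,\E\ns\xi .
\]
\end{lemma}

\begin{proof}
Let $Q:=\frac1N\sum_j\ns{\varepsilon_j}$, and define $Q^+$ in the same way. Averaging over $j$ gives
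\[
\bar\varepsilon^+=(1-\rho)\bar\varepsilon+\big[(u-\rho\varepsilon)_I-(\bar u-\rho\bar\varepsilon)\big]+(1-\rho)\xi .
\]
The last two terms are centered and uncorrelated. This proves the first claim, and it also gives
\[
\E\ns{\bar\varepsilon^+}\le(1-\rho)\ns{\bar\varepsilon}+2\nu V+2\nu\rho^2Q+\E\ns\xi .
\]
By Young's inequality,
\[
\ns{\varepsilon_j^+}\le\one\{j\notin I\}(1+\tfrac\rho2)\ns{\varepsilon_j}+\tfrac3\rho\ns{u_I+\xi-u_j}.
\]
Averaging gives $\E Q^+\le(1-\frac\rho2)Q+\frac3\rho(2V+\E\ns\xi)$. Add $8\nu\rho$ times this bound to the bound on $\E\ns{\bar\varepsilon^+}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
Let $\sigma:=s/n$ and $\rho:=b/m$, so that $p=\sigma\rho$. A superscript $k$ denotes the value after round $k$. Sums over $k$ run from $0$ to $K-1$. Put $\mathcal V_r:=\sum_k\E V_r(D^k)$ for $r=1,2$. Define the client errors and the server errors by
\[
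a^k_{ij}:=y^k_{ij}-\nabla f_{ij}(z_i^k),\qquad t^k_i:=g_i^k-\nabla f_i(x^k)-a_i^k ,
\]
where $a_i^k$ is the average of $a^k_{ij}$ over $j$. All of them vanish at $k=-1$, and $e^k=\bar a^k+\bar t^k$.

\emph{Server errors.}
If $i\in S^k$, then $t_i^k=0$. Otherwise $a_i^k=a_i^{k-1}$, so $t_i^k=t_i^{k-1}+D^k_{B^k}-D^k_i$. Condition on the past, and apply Lemma~\ref{lem:table} with $I=S^k$, $u_i=D^k_i$ and $\xi=D^k_{B^k}-u_I$. The sampled fraction is $\sigma$, the variance factor is $\alpha$, and $\E\ns\xi=\frac\beta sV_2(D^k)$. Summing over $k$ gives
\begin{equation}\label{eq:server}
\sum_k\E\ns{\bar t^k}\le\frac4\sigma\Big(50\alpha\mathcal V_1+\frac{25\beta}s\mathcal V_2\Big)\le200\,\Gamma_1^2\mathcal V_1+100\,\Gamma_2^2\mathcal V_2 .
\end{equation}

\emph{Client errors.}
Let $F^k_{ij}:=\nabla f_{ij}(x^k)-\nabla f_{ij}(z_i^{k-1})$, which is determined before round $k$. Client $i$ is sampled with probability $\sigma$, independently of the past. In that case its errors change as in Lemma~\ref{lem:table}, with $I=I_i^k$, $u_j=F^k_{ij}$ and $\xi=0$. Otherwise they do not change. If $\Phi^k$ is the average over the clients of their expected potentials, then
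\[
\Phi^k\le(1-\tfrac p4)\Phi^{k-1}+50\sigma\beta\,\E V_2(F^k).
\]
We have $F^0=D^0$ and $F^k_{ij}=D^k_{ij}+\one\{i\notin S^{k-1}\}F^{k-1}_{ij}$. Since $S^{k-1}$ is independent of $F^{k-1}$, Young's inequality gives
\[
\E V_2(F^k)\le(1-\tfrac\sigma2)\,\E V_2(F^{k-1})+\tfrac3\sigma\,\E V_2(D^k).
\]
Summing both recursions yields
\begin{equation}\label{eq:client}
\sum_k\frac1n\sum_i\E\ns{a^k_i}\le\frac{200\beta}\rho\cdot\frac6{\sigma^2}\,\mathcal V_2=1200\,n\,\Gamma_2^2\mathcal V_2 .
\end{equation}

The errors of different clients are orthogonal. Indeed, given the past and $S^k$, the vectors $a_i^k$ are independent, with means $(1-\rho\one\{i\in S^k\})a_i^{k-1}$. Since $S^k$ is independent of the past, $\E\langle a_i^k,a_{i'}^k\rangle$ is a constant multiple of $\E\langle a_i^{k-1},a_{i'}^{k-1}\rangle$ for $i\ne i'$. It is therefore zero for all $k$. So \eqref{eq:client} gives $\sum_k\E\ns{\bar a^k}\le1200\,\Gamma_2^2\mathcal V_2$.

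\emph{Conclusion.}
Together with \eqref{eq:server} and $\ns{e^k}\le2\ns{\bar a^k}+2\ns{\bar t^k}$, this shows that
\[
\sum_k\E\ns{e^k}\le51^2\big(\Gamma_1^2\mathcal V_1+\Gamma_2^2\mathcal V_2\big).
\]
Since $D^0_{ij}=\nabla f_{ij}(x^0)$, Assumption~\ref{asp:sim} gives $\mathcal V_r\le G_0'+\delta_r^2\mathcal S$. Apply Lemma~\ref{lem:descent} with $\mathcal L=51(\Gamma_1\delta_1+\Gamma_2\delta_2)$.

With the full start, all errors vanish after round $0$, and $F^1=D^1$. The same argument then runs from $k=1$, with $\mathcal V_r\le\delta_r^2\mathcal S$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:fix} and~\ref{cor:sim} and Proposition~\ref{prop:minimax}}

\begin{proof}[Proof of Corollary~\ref{cor:fix}]
Apply Theorem~\ref{thm:fix} with $\Gamma_1,\Gamma_2\le1$ and $\delta_1=\delta_2=L$. In each round, a client is sampled with probability $1/\sqrt n$ and then computes at most $3\sqrt m$ gradients.
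\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
For $s=b=1$, a round costs three gradients, $\Gamma_1=\sqrt n$ and $\Gamma_2=\sqrt{nm}$. For $s=n$ and $b=1$, a round costs $3n$ gradients, $\Gamma_1=0$ and $\Gamma_2=\sqrt{m/n}$. Apply Theorem~\ref{thm:fix} in each case.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
We use Theorem~3.1 of \citet{peng}, which gives absolute constants $n_0,c_0,p_0>0$ with the following property. Let $N\ge n_0$ and $\epsilon^2\le c_0L\Delta$, and fix $\delta\in(0,p_0)$. Suppose that a randomized algorithm returns a point with $\|\nabla f\|\le\epsilon$, with probability at least $1-\delta$, on every average of $N$ individually $L$-smooth functions with gap at most $\Delta$. Then it needs $\Omega(N+\sqrt NL\Delta/\epsilon^2)$ component queries. By Markov's inequality, the same order is needed for an $\epsilon$-approximate solution when $T\ge C$.

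First take $N=n$, and let all samples of client $i$ equal the $i$th function. A round can be simulated with $O(s)$ queries, so $K$ rounds must satisfy $n+O(sK)\ge c\sqrt n\,T$. Next take $N=nm$, and distribute the functions arbitrarily. Then $nm+O(sbK)\ge c\sqrt{nm}\,T$. For $T\ge C\sqrt{nm}$, these two inequalities give the claim.
\end{proof}

\end{document}
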